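# Soft Assignment Makes Distribution Matching Trainable in Polynomial Time on Well-Clustered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow-Based Distribution Matching (FBDM) learns representations by assigning augmented views to $K'$ separated reference components under a capacity limit. Its guarantee presupposes a small loss and a correspondence between components and classes. We prove that training creates this correspondence in an idealized model. Features are free and unnormalized, the velocity field is optimal, and the full-batch assignment is softened by a convex penalty.

Suppose that two views disagree on the class with probability at most $\alpha$, that each class has spectral gap at least $\gamma$, and that the capacity is at most half the smallest class mass. Take an orthonormal reference, a quadratic penalty and a suitable alignment weight. Then every local minimizer has linear-probe error $O\big(\tfrac{\alpha}{\gamma}\log\tfrac{3K'}{\alpha}\big)$, and noisy gradient descent attains this error from any initialization in polynomially many steps. The rate is optimal up to the logarithm.

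At the cost of polynomial factors, the result extends to Sinkhorn assignment, to arbitrary distinct centers, and to linear encoders whose features span the class indicators. Softening cannot be dropped: with hard assignment, the loss can have a strict local minimizer with chance-level error for every alignment weight.

## 1 Introduction

Many self-supervised learning (SSL) methods generate their own targets. They assign images to fixed points or prototypes, forbid any target from receiving too many images, and fit the encoder to the result (Bojanowski and Joulin, 2017; Asano et al., 2020; Caron et al., 2020). FBDM (Jiao et al., 2026) belongs to this family. It was proposed to replace the adversarial critic of Distribution Matching (DM; Jiao et al., 2025) by an objective that is easier to optimize.

The theory of FBDM does not address optimization. It bounds classification error when the loss is small and the transport is *identifiable*, meaning that classes are already paired with components up to the matching error. Neither property is evident. The loss is nonconvex, and its targets come from the current encoder. An encoder that sorts images by background receives targets that reward sorting by background.

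We show that this trap exists for hard assignment, and that it disappears when the assignment is soft and alignment is strong. Alignment then forces the views of a class to receive nearly the same soft assignment. What remains is a transport plan between classes and components. Any cycle in the support of this plan gives a direction of negative curvature. At a stable point the plan is therefore close to a forest, in which two classes share at most one component.

Our contributions concern the idealized loss of Section 3, on data with class leakage $\alpha$ and within-class gap $\gamma$:

- **Landscape.** With sufficient alignment and small enough capacity, every local minimizer separates the classes. For an orthonormal reference and a quadratic penalty, the error is $\alpha/\gamma$ up to a logarithm, for any number of classes. No identifiability or small-loss condition is used.
- **Training.** Under the same conditions, noisy gradient descent meets this guarantee after polynomially many steps, without a warm start. To our knowledge, this is the first global training guarantee for an assignment-based SSL loss on general well-clustered augmentation graphs.
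- **Sharpness.** For that reference and penalty, both the error rate and the required product of softness and alignment weight are optimal up to a logarithm.

## 2 Related Work

The analyses of DM and FBDM bound error by the value of the loss (Jiao et al., 2025, 2026). Wei et al. (2021) study global minimizers of a balanced consistency objective under expansion. Klindt et al. (2026) and Nicollier et al. (2026) characterize optimal encoders under exact distribution matching. These results do not say whether training finds such encoders.

We use the augmentation graph of HaoChen et al. (2021). Their spectral contrastive loss has an error bound of the same order as ours, under an assumption that also permits less structured graphs. It reduces to matrix factorization, and no such reduction is available for assignment losses. Imposing expansion only on the encoder class follows HaoChen and Ma (2023).

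For nonconvex clustering, Wang et al. (2020) prove a benign landscape when a linear projection of two elliptical clusters is matched to two points. Wang et al. (2021) analyze balanced hard reassignment in stochastic block models from a partially correct initialization. Mérigot et al. (2021) study descent of the Wasserstein loss without alignment.

Several ingredients are classical. Vertices of transportation polytopes are supported on forests (Birkhoff, 1946; Dantzig, 1963). Soft assignment goes back at least to Gold and Rangarajan (1996); see also Cuturi (2013) and Blondel et al. (2018). Escape from saddles is studied by Ge et al. (2015), Jin et al. (2017) and Zhang et al. (2017). Our loss need not have a continuous Hessian, so we use the Fisher-information bound of Balasubramanian et al. (2022), in the spirit of Liu et al. (2024).

## 3 Distribution Matching with Soft Assignment

**Notation.** We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms of a vector. For functions of a view or of a pair of views, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and inner product. Gradients refer to this inner product.

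### 3.1 Views and Reference

Let $\mathcal X$ be a set of $n$ views, each of positive probability. A positive pair $(X,X')$ has a symmetric law on $\mathcal X^2$. An encoder is any map $f:\mathcal X\to\mathbb R^d$, and its alignment loss is
$$\mathcal E(f)=\tfrac12\,\mathbb E|f(X)-f(X')|^2 .$$

The reference consists of unit centers $c_1,\dots,c_{K'}\in\mathbb R^d$ with $\Delta=\min_{j\ne l}|c_j-c_l|>0$. We call it *orthonormal* if $d=K'$ and $c_j=e_j$, and in that case we set $\Gamma=1$. Otherwise we set
$$\Gamma=\max_{|u|=1}\sum_j|c_j^\top u|\in[1,K'].$$
In particular, $K'>d$ is allowed.

### 3.2 Soft Two-View Capacitated Assignment

The two views share one target. An assignment $Q$ maps each pair $(x,x')$ to a probability vector on $[K']$. For a capacity $b\ge1/K'$, let $\mathcal Q$ be the set of assignments with $\mathbb EQ_j\le b$ for all $j$.

We soften the assignment by a continuous convex penalty $\Omega:[0,1]\to[0,\infty)$ that is $C^2$ on $(0,1]$. For some $\tau>0$ and $0<\theta\le1/(100K')$, we require
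$$\Omega''\ge\tau\ \text{ on }(0,1],\qquad \Omega''\le\Delta^2/12\ \text{ on }[\theta,1]. \tag{1}$$
There are two main examples.

- The *quadratic* penalty $\Omega(q)=\tau q^2/2$ satisfies (1) for all $\theta$ when $\tau\le\Delta^2/12$.
- The *Sinkhorn* penalty $\Omega(q)=\tau(q\log q+1)$ satisfies (1) when $\tau\le\theta\Delta^2/12$. It also describes hard population assignment with Gumbel-perturbed scores (Choo and Siow, 2006).

Unperturbed hard assignment is the case $\Omega=0$.

### 3.3 Eliminating the Velocity Field

Draw $j$ from $Q(X,X')$, and consider the straight path $Z_t=(1-t)f(X)+tc_j$ with velocity $U=c_j-f(X)$. For $t$ uniform on $[0,1]$ and an energy weight $\beta>0$,
$$\min_v\ \mathbb E\big[|v(Z_t,t)-U|^2+\beta|v(Z_t,t)|^2\big]=\frac{\beta}{1+\beta}\,\mathbb E|U|^2 ,$$
where $v$ ranges over measurable fields. Indeed, there are finitely many paths, and two distinct ones meet at most once. Hence $U$ is almost surely a function of $(Z_t,t)$, and the pointwise minimizer $v=U/(1+\beta)$ is admissible. An optimal field thus leaves regression onto the assigned centers.

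### 3.4 Objective, Updates, and Evaluation

After rescaling, the objective is
$$J(f)=\lambda\mathcal E(f)+\min_{Q\in\mathcal Q}\mathbb E\sum_j\Big[Q_j\,\frac{|f(X)-c_j|^2+|f(X')-c_j|^2}{2}+2\Omega(Q_j)\Big]. \tag{2}$$
Write $Q_f$ for the minimizing assignment. The gradient of $J$ is obtained by holding $Q_f$ fixed (Lemma 1). Training is noisy gradient descent,
$$f_{t+1}=f_t-\eta\nabla J(f_t)+\sqrt{2\eta/\rho}\;\xi_t, \tag{3}$$
where the $\xi_t$ are independent standard Gaussian vectors in the $nd$-dimensional space of encoders.

A hidden labeling $Y:\mathcal X\to[K]$ has class masses $p_k$, with minimum $p_{\min}>0$. Let $\operatorname{Err}(f)$ be the infimum of the error probability over affine multiclass probes on $f$, with ties broken by a fixed order. The *class–component plan* of $f$ is
$$\pi_{kj}=\mathbb E\big[(Q_f)_j\,\mathbf 1\{Y(X)=k\}\big].$$

## 4 Theoretical Analysis

### 4.1 Questions Behind the Analysis

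We ask which encoders are stable under training, how long it takes to reach a good one, and whether softness and alignment are both needed. Proofs are in Appendices A–D.

### 4.2 Assumptions

**Assumption 1 (Well-clustered views).** For some $\alpha,\gamma\in(0,1]$, we have $P\{Y(X)\ne Y(X')\}\le\alpha$, and every $u:\mathcal X\to\mathbb R$ satisfies
$$\gamma\,\mathbb E\operatorname{Var}\big(u(X)\mid Y(X)\big)\le\tfrac12\,\mathbb E\big[(u(X)-u(X'))^2\,\mathbf 1\{Y(X)=Y(X')\}\big]. \tag{4}$$

Leakage is bounded only on average. Individual views, and even whole classes, may be ambiguous.

**Assumption 2 (Hyperparameters).** Condition (1) holds, $b\le p_{\min}$, and
$$\lambda\ge\frac{8\Gamma\ell}{\tau\gamma},\qquad \ell:=\log\frac{3d}{\alpha}.$$

Since $\tau\le1/3$, this implies $\lambda\ge24$. Put
$$r=\min\Big\{\frac{\tau\theta}{3K'},\frac{\alpha}{\sqrt d}\Big\},\qquad \delta=70\lambda\alpha+4K'\theta .$$
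Call $f$ an *$r$-saddle* if there is a direction $h\ne0$ such that, whenever $\|f'-f\|<r$,
$$\limsup_{t\to0}\frac{J(f'+th)+J(f'-th)-2J(f')}{t^2}\le-2\|h\|^2 . \tag{5}$$

### 4.3 Landscape and Training Guarantees

**Theorem 1 (Stable encoders separate the classes).** Suppose Assumptions 1 and 2 hold. Let $f$ satisfy $\|\nabla J(f)\|\le r$ and not be an $r$-saddle. In particular, $f$ may be any local minimizer. Then:

1. There is a bipartite forest on the classes and components outside which $\pi$ has mass at most $\delta$. Moreover,
$$1-\sum_j\max_k\pi_{kj}\le\delta+(K-1)b .$$
2. If $b\le p_{\min}/2$, then $\operatorname{Err}(f)\le830\,\lambda\alpha$.
3. If $K'=K$, $p_k=b=1/K$ and $\delta<1/(K(K+1))$, there is a permutation $k\mapsto j(k)$ with $\pi_{k,j(k)}\ge1/K-\delta$ for every $k$.

Part 3 derives the kind of class–component correspondence that the FBDM analysis assumes. Parts 1 and 2 explain the use of many components: a small capacity handles an unknown number of classes with unequal masses.

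**Theorem 2 (Polynomial-time training).** Suppose Assumptions 1 and 2 hold. Fix any $f_0$ and $\zeta\in(0,1)$. Let $N=nd$ and $\Lambda=2+4\lambda+2K'/\tau$, and run (3) with
$$\eta=\frac{\zeta}{16\Lambda^2N},\qquad \rho=\Big(\frac{36}{\zeta r}\Big)^2N^5\Lambda,\qquad T\ge\frac{4}{\eta\zeta}\Big[\rho\big(1+J(f_0)\big)+N+N\log\tfrac1\eta\Big].$$
For $t$ uniform on $\{1,\dots,T\}$, the iterate $f_t$ satisfies conclusions 1–3 of Theorem 1 with probability at least $1-\zeta$.

We have not optimized the polynomial. With $b\le p_{\min}/2$ and the smallest admissible $\lambda$, the two theorems give the following rates.

| Reference | Penalty | Linear-probe error |
|---|---|---|
| Orthonormal | Quadratic, $\tau=1/6$ | $O(\ell\alpha/\gamma)$ |
| Any | Quadratic, $\tau=\Delta^2/12$ | $O\big(\Gamma\ell\alpha/(\Delta^2\gamma)\big)$ |
| Any | Sinkhorn, $\tau=\Delta^2/(1200K')$ | $O\big(K'\Gamma\ell\alpha/(\Delta^2\gamma)\big)$ |

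The view space may also be infinite if the encoder is linear in fixed features. The gap is then needed only on their span.

**Theorem 3 (Linear encoders).** Let $\mathcal X$ be any probability space. Restrict (2) and (3) to encoders whose coordinates lie in an $n$-dimensional space $\mathcal F\subset L^2$ that contains the class indicators. Suppose Assumption 1 holds with (4) required only for $u\in\mathcal F$. Suppose also that (1) holds, $b\le p_{\min}/2$, and $\lambda\ge4\Gamma/(\tau\gamma)$, where $\Gamma=\max_{|u|=1}\sum_j|c_j^\top u|$ for every reference. Then every local minimizer satisfies
$$\operatorname{Err}(f)\le2\lambda\alpha+C_0\,\frac{K'\Gamma^2}{\tau^2}\,\frac{\alpha}{\gamma}$$
for an absolute constant $C_0$. The random iterate in Theorem 2 satisfies the same bound with probability at least $1-\zeta$.

### 4.4 Sharpness

**Proposition 4 (Softness and alignment are both needed).** Let $K\ge2$, $K'\ge2K+1$ and $0<\gamma\le1/K'$. Use the orthonormal reference and $\Omega(q)=\tau q^2/2$. There are data with $K$ equal classes, zero leakage and gap $\gamma$, and a capacity $b\le p_{\min}/2$, with the following property. Whenever $\lambda,\tau\ge0$ and $\tau(1+\lambda\gamma)<1/8$, the loss $J$ has a strict local minimizer with $\operatorname{Err}(f)=1-1/K$.

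Thus hard assignment fails for every $\lambda$. For $\tau\le1/16$, a benign landscape requires $\tau\lambda\gamma\ge1/16$, while Assumption 2 asks for $\tau\lambda\gamma\ge8\ell$.

**Proposition 5 (The rate is optimal).** Let $d\ge1$, $0<\gamma\le1/4$ and $0<\alpha\le\gamma/2$. There is a positive-pair law on a finite set such that every $f:\mathcal X\to\mathbb R^d$ has $\operatorname{Err}(f)\ge\alpha/(8\gamma)$ for some two-class labeling that satisfies Assumption 1 and $p_{\min}\ge1/4$.

## 5 Conclusion

On well-clustered data, soft capacitated assignment and sufficient alignment make the matching loss (2) trainable from any initialization. The correspondence between classes and components follows from stability and need not be assumed. The analysis does not cover spherical normalization, minibatch assignment, nonlinear network parameterizations, or simultaneous training of the field. These remain open for the implemented FBDM algorithm.

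## References

- Y. Asano, C. Rupprecht, A. Vedaldi. Self-labelling via simultaneous clustering and representation learning. ICLR, 2020.
- K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.
- G. Birkhoff. Tres observaciones sobre el álgebra lineal. Univ. Nac. Tucumán Rev. A, 1946.
- M. Blondel, V. Seguy, A. Rolet. Smooth and sparse optimal transport. AISTATS, 2018.
- P. Bojanowski, A. Joulin. Unsupervised learning by predicting noise. ICML, 2017.
- M. Caron et al. Unsupervised learning of visual features by contrasting cluster assignments. NeurIPS, 2020.
- E. Choo, A. Siow. Who marries whom and why. Journal of Political Economy, 2006.
- M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS, 2013.
- G. Dantzig. *Linear Programming and Extensions*. Princeton, 1963.
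- R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT, 2015.
- S. Gold, A. Rangarajan. A graduated assignment algorithm for graph matching. IEEE TPAMI, 1996.
- J. HaoChen, T. Ma. A theoretical study of inductive biases in contrastive learning. ICLR, 2023.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- Y. Jiao, W. Ma, H. Qi, D. Sun. Learning a flow to self-supervised representations. arXiv:2609.29350, 2026.
- Y. Jiao, W. Ma, D. Sun, H. Wang, Y. Wang. Self-supervised learning as distribution matching. arXiv:2502.14424, 2025.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
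- K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions. FOCS, 2024.
- Q. Mérigot, F. Santambrogio, C. Sarrazin. Non-asymptotic convergence bounds for Wasserstein approximation using point clouds. NeurIPS, 2021.
- L. Nicollier et al. Beyond Gaussian worlds: latent geometry matters for JEPAs. arXiv:2609.21656, 2026.
- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- K. Wang, Y. Yan, M. Díaz. Efficient clustering for stretched mixtures: landscape and optimality. NeurIPS, 2020.
- P. Wang, H. Liu, Z. Zhou, A. M.-C. So. Optimal non-convex exact recovery in stochastic block model via projected power method. ICML, 2021.
- C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.
- Y. Zhang, P. Liang, M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. COLT, 2017.

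## Appendix A. The Landscape

### A.1 Key Notation and Proof Sketch

Let $C$ be the matrix with rows $c_j^\top$. Abbreviate $Y=Y(X)$ and $Y'=Y(X')$.

| Symbol | Definition |
|---|---|
| $(Sf)(x,x')$ | Scores $C\big(f(x)+f(x')\big)/2$ |
| $(Lu)(x)$ | $\mathbb E[u(x)-u(X')\mid X=x]$, so that $\mathcal E(u)=\langle u,Lu\rangle$ |
| $L_0,\ L_1$ | Parts of $L$ from the events $Y=Y'$ and $Y\ne Y'$ |
| $\Pi$ | Conditional expectation given the class |
| $m_k,\ w$ | Class mean of $f$, and residual $w=f-\Pi f$ |
| $\alpha_k$ | $P(Y'\ne k\mid Y=k)$, so that $\sum_kp_k\alpha_k\le\alpha$ |

Let $|\cdot|_*$ be the $\ell_1$ norm for the orthonormal reference and the Euclidean norm otherwise. In both cases,
$$|c_j|_*=1,\qquad |Cz|_1\le\Gamma|z|_*,\qquad |z|\le|z|_*\le\sqrt d\,|z| .$$
Write $\|u\|_*=\mathbb E|u(X)|_*$.

**Proof sketch.** Lemma 1 shows that assignments depend on scores in an $\ell_1$-Lipschitz way. Lemma 2 combines this with mixing inside classes, so that at a nearly stationary point each class has essentially one assignment vector. Lemma 3 turns any cycle of firm class–component edges into negative curvature. The theorem then follows from the structure of forests.

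### A.2 The Assignment Map

Expanding the squares in (2) gives
$$J(f)=\lambda\mathcal E(f)+\|f\|^2+1-2F(f),\qquad F(f)=\max_{Q\in\mathcal Q}\Big\{\langle Q,Sf\rangle-\mathbb E\sum_j\Omega(Q_j)\Big\}.$$

**Lemma 1.** Assume (1).

(a) The assignment $Q_f$ is unique, and $\|Q_f-Q_{f'}\|\le\sqrt{K'}\,\|f-f'\|/\tau$. The gradient of $J$ is $\Lambda$-Lipschitz and equals
$$\nabla J(f)=2(f+\lambda Lf-g),\qquad g(x)=\mathbb E\big[C^\top Q_f(x,X')\mid X=x\big].$$

(b) For $s\in\mathbb R^{K'}$, let $\sigma(s)$ maximize $q^\top s-\sum_j\Omega(q_j)$ over probability vectors $q$. There are prices $\psi\in\mathbb R^{K'}$ with $Q_f=\sigma(Sf-\psi)$ almost surely. Moreover,
$$|\sigma(s)-\sigma(s')|_1\le\frac2\tau|s-s'|_1 .$$

*Proof.* The problem defining $F$ is $\tau$-strongly concave. Its maximizer is therefore unique and $1/\tau$-Lipschitz in $Sf$, and $\nabla F=S^*Q_f$. Uniqueness makes $Q_f$ symmetric in the two views, so $S^*Q_f=g$. The bounds $\|S\|\le\sqrt{K'}$ and $\|L\|\le2$ give (a).

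The optimal value with a prescribed marginal $\mathbb EQ$ is a finite concave function on the simplex. The capacity constraints are affine, and the uniform marginal is feasible and relatively interior. Lagrange multipliers $\psi$ therefore exist (Rockafellar, 1970, Theorem 28.2). Maximizing the Lagrangian pointwise gives $Q_f=\sigma(Sf-\psi)$.

Let $G(a)=\arg\max_{q\in[0,1]}\{aq-\Omega(q)\}$. This function is nondecreasing and $1/\tau$-Lipschitz. There are scalars $t,t'$ with $\sigma(s)_j=G(s_j-t)$ and $\sigma(s')_j=G(s'_j-t')$. By symmetry, assume $t'\ge t$. Then
$$\sigma(s')_j-\sigma(s)_j\le G(s_j'-t)-G(s_j-t)\le|s'_j-s_j|/\tau .$$
For probability vectors, the positive parts of the differences sum to half the $\ell_1$ distance. This proves (b). ∎

Fix $f$ and write $Q=Q_f$. Define the *class profiles* and their deviations by
$$q_k=\sigma(Cm_k-\psi),\qquad D_{kj}=\mathbb E\big[|Q_j-q_{kj}|\,\mathbf 1\{Y=k\}\big],\qquad D=\sum_{k,j}D_{kj}.$$
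Lemma 1(b) gives the pointwise bound
$$|Q-q_Y|_1\le2\cdot\mathbf 1\{Y\ne Y'\}+\frac\Gamma\tau\big(|w(X)|_*+|w(X')|_*\big). \tag{6}$$

### A.3 Alignment and Within-Class Homogeneity

**Lemma 2.** Under Assumptions 1 and 2, if $\|\nabla J(f)\|\le\alpha/\sqrt d$, then
$$D\le4\lambda\alpha,\qquad \frac{2\Gamma}\tau\|w\|_*\le4\lambda\alpha,\qquad \|f-C^\top q_Y\|_*\le7\lambda\alpha .$$

*Proof.* Put $f^\circ=(I+\lambda L)^{-1}g$. This resolvent is a Markov operator, so $|f^\circ(x)|_*\le1$ for every $x$. It is also an $L^2$ contraction, so $\|f-f^\circ\|\le\alpha/\sqrt d$. We have
$$(I+\lambda L_0)f^\circ=g-\lambda L_1f^\circ, \tag{7}$$
together with
$$\|L_1f^\circ\|_*\le2\alpha,\qquad \|L_1f^\circ\|\le2,\qquad \|g-C^\top q_Y\|_*\le D .$$

Since $L_0\Pi=\Pi L_0=0$, the function $w^\circ=(I-\Pi)f^\circ$ solves $(I+\lambda L_0)w^\circ=z$, where $z=(I-\Pi)(g-\lambda L_1f^\circ)$. The preceding bounds give
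$$\|z\|_*\le2D+4\lambda\alpha,\qquad \|z\|\le1+2\lambda\le3\lambda .$$

The semigroup $e^{-tL_0}$ is Markov and preserves the law of $X$, so it contracts $\|\cdot\|_*$. Because $\Pi z=0$, inequality (4) also gives $\|e^{-tL_0}z\|_*\le\sqrt d\,e^{-\gamma t}\|z\|$. In the identity
$$w^\circ=\frac1\lambda\int_0^\infty e^{-t/\lambda}e^{-tL_0}z\,dt,$$
use the first estimate for $t\le\ell/\gamma$ and the second afterward. Since $e^{-\ell}=\alpha/(3d)$,
$$\|w^\circ\|_*\le\frac{\ell}{\lambda\gamma}(2D+4\lambda\alpha)+\frac\alpha\gamma .$$
Also $\|w\|_*\le\|w^\circ\|_*+\alpha$. By Assumption 2,
$$\frac{2\Gamma}\tau\|w\|_*\le\frac{2\Gamma}\tau\Big(\frac{2\ell}{\lambda\gamma}D+\frac{6\ell\alpha}\gamma\Big)\le\frac D2+\frac32\lambda\alpha . \tag{8}$$

Taking expectations in (6) yields $D\le2\alpha+D/2+\frac32\lambda\alpha$. Hence $D\le4\lambda\alpha$, and (8) gives the second claim.

Finally, subtract $C^\top q_Y$, which $L_0$ annihilates, from both sides of (7). The resolvent of $L_0$ contracts $\|\cdot\|_*$, so $\|f^\circ-C^\top q_Y\|_*\le D+2\lambda\alpha$. Adding $\|f-f^\circ\|_*\le\alpha$ gives the third claim. ∎

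### A.4 Cycles and Negative Curvature

Call an edge $(k,j)$ *firm* if
$$\lambda\alpha_k\le\tfrac12,\qquad q_{kj}\ge4\theta,\qquad D_{kj}\le p_kq_{kj}/16 .$$

**Lemma 3.** Assume (1), $\lambda\ge12$ and $b\le p_{\min}$. If the firm edges of $f$ contain a cycle, then $f$ is an $r$-saddle.

*Proof.* Let the cycle consist of the edges $(k_i,j_{i-1})$ and $(k_i,j_i)$, with distinct classes $k_i$ and cyclic indices. Define
$$h=\sum_i\frac{c_{j_i}-c_{j_{i-1}}}{p_{k_i}}\,\mathbf 1\{Y=k_i\}.$$
Then
$$\|h\|^2=\sum_i\frac{|c_{j_i}-c_{j_{i-1}}|^2}{p_{k_i}}\ge\Delta^2\sum_i\frac1{p_{k_i}},\qquad \lambda\mathcal E(h)\le2\lambda\,\mathbb E\big[|h(X)|^2\mathbf 1\{Y\ne Y'\}\big]\le\|h\|^2 .$$

Let $\|f'-f\|<r$ and $Q'=Q_{f'}$. Since $p_{\min}\ge1/K'$, Lemma 1 gives $\|Q'-Q\|^2\le\theta^2p_{\min}/8$. Let $A_i$ be the event that $Y=Y'=k_i$ and both $Q'_{j_{i-1}}$ and $Q'_{j_i}$ are at least $\theta$. Conditionally on $Y=k_i$, we have the following bounds.

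- By firmness and Markov's inequality, each of $Q_{j_{i-1}}$ and $Q_{j_i}$ is below $2\theta$ with probability at most $1/8$.
- By Chebyshev's inequality, $|Q'-Q|>\theta$ with probability at most $1/8$.
- The event $Y'\ne k_i$ has probability at most $1/24$.

Hence $P(A_i)\ge p_{k_i}/2$. Put
$$H=\sum_i(e_{j_i}-e_{j_{i-1}})\,\frac{\mathbf 1_{A_i}}{P(A_i)} .$$
The coordinates of $H$ sum to zero pointwise, and $\mathbb EH=0$ because the cycle closes. Thus $Q'\pm3tH\in\mathcal Q$ for small $t$. Also
$$\langle H,Sh\rangle=\|h\|^2,\qquad \|H\|^2=\sum_i\frac2{P(A_i)}\le\frac{4\|h\|^2}{\Delta^2}.$$

Use $Q'\pm3tH$ as competitors for $F(f'\pm th)$. The perturbed entries of $Q'$ lie in $[\theta,1-\theta]$, so (1) gives
$$\begin{aligned}F(f'+th)+F(f'-th)-2F(f')&\ge6t^2\langle H,Sh\rangle-9t^2\frac{\Delta^2}{12}\|H\|^2-o(t^2)\\&\ge3t^2\|h\|^2-o(t^2).\end{aligned}$$
The second difference of $\lambda\mathcal E+\|\cdot\|^2$ is $2t^2(\lambda\mathcal E(h)+\|h\|^2)\le4t^2\|h\|^2$. Subtracting twice the preceding bound proves (5). ∎

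### A.5 Proof of Theorem 1

A local minimizer has zero gradient and nonnegative second differences, so it meets the hypotheses. For any $f$ that meets them, Lemma 2 applies, and the firm edges form a forest by Lemma 3.

*Part 1.* Give the edge $(k,j)$ weight $p_kq_{kj}$. The edges violating the three conditions of firmness have total weight at most $2\lambda\alpha$, $4K'\theta$ and $16D$, respectively. Since $|\pi_{kj}-p_kq_{kj}|\le D_{kj}$, the $\pi$-mass outside the forest is at most
$$2\lambda\alpha+4K'\theta+17D\le\delta .$$

Root every nontrivial tree at a class. Each edge joins either a component to its parent class or a class to its parent component. Edges of the first kind have total mass at most $\sum_j\max_k\pi_{kj}$. There are at most $K-1$ edges of the second kind, each of mass at most $b$. This proves Part 1.

*Part 2.* Call class $k$ *clean* if $\lambda\alpha_k\le1/2$ and $\sum_jD_{kj}\le p_k/200$. The other classes have total mass at most $2\lambda\alpha+200D\le802\lambda\alpha$.

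Let $F_k$ be the set of firm neighbors of $k$, and write $q_k(B)=\sum_{j\in B}q_{kj}$. For a clean class,
$$1-q_k(F_k)\le4K'\theta+\tfrac{16}{200}\le0.12,\qquad q_{kj}\le\frac{b+D_{kj}}{p_k}\le0.505 .$$
In a forest, $F_k\cap F_l$ has at most one element when $l\ne k$. Therefore
$$q_k(F_k)\ge0.88,\qquad q_k(F_l)\le0.625\quad(l\ne k). \tag{9}$$

For the orthonormal reference, give class $l$ the linear score $\sum_{j\in F_l}f_j(x)$. By (9), a view in a clean class $k$ is classified correctly whenever $|f(x)-q_k|_1\le1/4$. By Lemma 2 and Markov's inequality, this condition fails with probability at most $28\lambda\alpha$.

For a general reference, (9) gives $|q_k-q_l|_1\ge1/2$ for distinct clean classes. Lemma 1(b) then gives
$$|m_k-m_l|\ge\frac{\tau}{4\Gamma}. \tag{10}$$
The nearest-centroid rule among the clean classes is an affine probe. It is correct on a clean class whenever $|w(x)|<\tau/(8\Gamma)$. By Lemma 2, this condition fails with probability at most $16\lambda\alpha$.

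In both cases the total error is at most $830\lambda\alpha$.

*Part 3.* Here all row and column sums of $\pi$ equal $1/K$. Delete a forest edge $e$, and consider the resulting tree that contains its class endpoint. The total class mass of this tree minus its total component mass is a multiple of $1/K$. It differs from $\pi_e$ by at most $\delta$, since every other crossing edge lies outside the forest. Hence $\pi_e\le\delta$ or $\pi_e\ge1/K-\delta$.

If all forest edges of a class were of the first type, its mass would be at most $(K+1)\delta<1/K$. So each class has an edge of the second type. Two such edges cannot share a component, because $\delta<1/(2K)$. They define the permutation. ∎

## Appendix B. Proof of Theorem 2

We use the following result of Balasubramanian et al. (2022). Let $V:\mathbb R^N\to\mathbb R$ have an $M$-Lipschitz gradient, let $\mu_\infty\propto e^{-V}$ be a probability law, and let $0<a<1/(6M)$. With a Brownian motion $B$, define
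$$x_s=x_{ka}-(s-ka)\nabla V(x_{ka})+\sqrt2\,(B_s-B_{ka}),\qquad s\in[ka,(k+1)a].$$
Then the laws $\mu_s$ of $x_s$ satisfy
$$\frac1{Ta}\int_0^{Ta}\operatorname{FI}(\mu_s)\,ds\le\frac{2\operatorname{KL}(\mu_0\,\|\,\mu_\infty)}{Ta}+8M^2Na, \tag{11}$$
where $\operatorname{FI}(\mu)=\mathbb E_\mu\|\nabla\log(\mu/\mu_\infty)\|^2$.

Theorem 2 follows from Theorem 1 and the next lemma. Its lower bound on $J$ holds for (2), because $|z-c_j|^2\ge|z|^2/2-1$ and $\Omega\ge0$.

**Lemma 4.** Let $J$ be a function on an $N$-dimensional Euclidean space with $\Lambda$-Lipschitz gradient, $\Lambda\ge1$, and $J(f)\ge\|f\|^2/2-1$. Choose $\eta,\rho,T$ and $t$ as in Theorem 2. With probability at least $1-\zeta$, the iterate $f_t$ satisfies $\|\nabla J(f_t)\|\le r$ and is not an $r$-saddle.

*Proof.* **Step 1: small Fisher information.** Apply (11) with $V=\rho J$ and $a=\eta/\rho$, starting from $f_1$. This iterate is Gaussian with covariance $(2\eta/\rho)I$. Smoothness gives $\rho\,\mathbb EJ(f_1)\le\rho J(f_0)+\Lambda\eta N$, and the lower bound on $J$ gives
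$$\log\int e^{-\rho J}\le\rho+\frac N2\log\frac{2\pi}\rho .$$
Subtracting the Gaussian entropy, we obtain
$$\operatorname{KL}\big(\operatorname{Law}(f_1)\,\|\,\mu_\infty\big)\le\rho\big(1+J(f_0)\big)+N+N\log\tfrac1\eta .$$
Each term on the right of (11) is therefore at most $\rho\zeta/2$. Let $u$ be uniform on $[0,1]$, and put
$$\tilde f=f_t-u\eta\nabla J(f_t)+\sqrt{2u\eta/\rho}\;\xi_t .$$
Fisher information is convex, so the law $\mu$ of $\tilde f$ has $\operatorname{FI}(\mu)\le\rho\zeta$.

Let $W$ be a locally Lipschitz vector field such that $W$ and $\operatorname{div}W$ have at most linear growth. Integration by parts and the Cauchy–Schwarz inequality give
$$\mathbb E_\mu\operatorname{div}W\ge\rho\,\mathbb E_\mu\langle W,\nabla J\rangle-\big(\rho\zeta\,\mathbb E_\mu\|W\|^2\big)^{1/2}. \tag{12}$$

**Step 2: small gradient.** Put $\kappa=\sqrt{N\Lambda/\rho}=\zeta r/(36N^2)$. Taking $W=\nabla J$ in (12) and using $\operatorname{div}W\le N\Lambda$ gives $\mathbb E\|\nabla J(\tilde f)\|^2\le3\kappa^2$. The noise term in $\tilde f-f_t$ has mean norm at most $\kappa/\Lambda$. Since $\nabla J$ is $\Lambda$-Lipschitz and $\Lambda\eta\le1/16$, it follows that
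$$\mathbb E\|\nabla J(\tilde f)\|\le2\kappa,\qquad \mathbb E\|\nabla J(f_t)\|\le6\kappa,\qquad \mathbb E\|\tilde f-f_t\|\le2\kappa . \tag{13}$$

**Step 3: few saddles.** Let $\mathcal S$ be the set of $r$-saddles. Choose a dense sequence $y_i$ in $\mathcal S$, with unit directions $h_i$ as in (5). Define $A_0(y)=h_ih_i^\top$ for the first $i$ with $\|y-y_i\|<r/2$, and $A_0(y)=0$ if there is none. Let $A(f)$ be the average of $A_0$ over the ball of radius $r/4$ about $f$. This matrix field has four properties.

- It satisfies $0\preceq A\preceq I$.
- Its trace is $1$ whenever $\operatorname{dist}(f,\mathcal S)<r/4$.
- By (5), $\operatorname{tr}(A\nabla^2J)\le-2\operatorname{tr}A$ wherever $\nabla J$ is differentiable, hence almost everywhere.
- It is $(4N/r)$-Lipschitz in operator norm. Indeed, the uniform laws on two balls of radius $r/4$ with centers at distance $s$ differ in total variation by at most $4Ns/r$.

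For $W=A\nabla J$, these properties give
$$\operatorname{div}W\le-2\operatorname{tr}A+\frac{4N^2}r\|\nabla J\| .$$
Also $\|W\|^2\le\langle W,\nabla J\rangle$, so the right side of (12) is at least $-\zeta/4$. Using (13),
$$P\{\operatorname{dist}(\tilde f,\mathcal S)<r/4\}\le\frac\zeta8+\frac{4N^2\kappa}r .$$

By (13) and Markov's inequality, $\|\tilde f-f_t\|\ge r/4$ has probability at most $8\kappa/r$. Likewise, $\|\nabla J(f_t)\|>r$ has probability at most $6\kappa/r$. The total failure probability is at most $\zeta/8+18N^2\kappa/r<\zeta$. ∎

## Appendix C. Proof of Theorem 3

Use the Euclidean norm for $|\cdot|_*$. Lemma 1 and (6) remain valid, with the gradient projected onto $\mathcal F^d$. Lemma 3 also remains valid, since its direction $h$ is constant on classes and hence lies in $\mathcal F^d$. By Lemma 4, it suffices to treat $f$ that is not an $r$-saddle and satisfies $\|\nabla J(f)\|\le r$.

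Testing the gradient against $f$ gives $\|f\|\le2$. Since $p_k\ge2/K'$, we get $|m_k|^2\le2K'$ and $\mathcal E(\Pi f)\le4K'\alpha$. By (6),
$$D_2:=\big(\mathbb E|Q-q_Y|_1^2\big)^{1/2}\le2\sqrt\alpha+\frac{2\Gamma}\tau\|w\| .$$

Now test the gradient against $w\in\mathcal F^d$. Since $\Pi w=0$, we have $\langle g,w\rangle=\langle g-C^\top q_Y,w\rangle\le D_2\|w\|$. With $a=\sqrt{\mathcal E(w)}$, the Cauchy–Schwarz inequality for $\mathcal E$ gives
$$\lambda a^2\le2\lambda\sqrt{K'\alpha}\;a+\Big(3\sqrt\alpha+\frac{2\Gamma}\tau\|w\|\Big)\|w\| .$$
Inequality (4) gives $\|w\|\le a/\sqrt\gamma$. As $\lambda\ge4\Gamma/(\tau\gamma)\ge12/\gamma$, the last quadratic term is at most $\lambda a^2/2$. It follows that $a\le5\sqrt{K'\alpha}$, and hence $\|w\|^2\le25K'\alpha/\gamma$.

By Jensen's and Markov's inequalities, the classes that are not clean have total mass at most $2\lambda\alpha+200^2D_2^2$. The derivation of (10) used only Lemmas 1 and 3 and the bound $b\le p_{\min}/2$, so it still applies. The nearest-centroid rule among clean classes therefore has error at most
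$$2\lambda\alpha+200^2D_2^2+(8\Gamma/\tau)^2\|w\|^2 .$$
Substituting the bounds on $D_2$ and $\|w\|$ proves the theorem. ∎

## Appendix D. Proofs of the Sharpness Results

### D.1 Proof of Proposition 4

Let $m=K'-1$, and index the centers by $0,1,\dots,m$. Each class has one *hub* view and $m$ *leaf* views. An image is a uniform class together with a uniform $s\in[m]$. Each of its two views is, independently, the hub of that class with probability $\gamma$ and leaf $s$ otherwise. There is no leakage.

Within a class, functions that vanish at the hub and sum to zero over the leaves are eigenfunctions of $L$ with eigenvalue $\gamma$. The function $\mathbf 1_{\rm hub}-\gamma$ has eigenvalue $1$. Thus (4) holds.

Set $b=(1-\gamma^2)/m$, which lies in $[1/K',p_{\min}/2]$. Let $Q^*$ send every pair containing leaf $s$ to center $s$, and every hub–hub pair to center $0$. Centers $1,\dots,m$ are at capacity, and center $0$ receives mass $\gamma^2\le b$.

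Write $\bar e=\frac1m\sum_{s=1}^me_s$. Let $\varphi$ equal $e_s-\bar e$ at leaf $s$ and zero at the hub. The mean target under $Q^*$ is $g^*=\bar e+\gamma\mathbf 1_{\rm hub}(e_0-\bar e)+\varphi$. Hence $f^*=(I+\lambda L)^{-1}g^*$ is
$$f^*=\bar e+\chi\,(e_0-\bar e)+\varepsilon\varphi,\qquad \varepsilon=\frac1{1+\lambda\gamma},\qquad \chi=\gamma\Big(\gamma+\frac{\mathbf 1_{\rm hub}-\gamma}{1+\lambda}\Big).$$
Note that $\chi(\text{leaf})\le\chi(\text{hub})\le\gamma\le1/(m+1)$.

On a hub–hub pair, each center $s\ge1$ outscores center $0$ by
$$a_0=\frac1m-\Big(1+\frac1m\Big)\chi(\text{hub})\ge0 .$$
On a pair containing leaf $s$, center $s$ outscores center $0$ by at least $a_0+\varepsilon/4$. It outscores every other center by at least $\varepsilon/2$.

Give center $0$ price zero and all other centers price $a_0+\varepsilon/8$. After subtracting prices, the center chosen by $Q^*$ wins on every pair by at least $\varepsilon/8>\tau$. For the quadratic penalty, a vertex of the simplex is optimal whenever its score wins by at least $\tau$. The prices are nonnegative and are positive only for centers at capacity. So $Q^*$ is optimal for every $f$ near $f^*$.

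Near $f^*$, the loss therefore equals $\lambda\mathcal E(f)+\|f\|^2-2\langle f,g^*\rangle$ plus a constant. This function has a strict minimum at $f^*$. Finally, $f^*(X)$ is independent of the class, so its error is $1-1/K$. ∎

### D.2 Proof of Proposition 5

Take two hubs and $M$ leaves, and put $\varepsilon=\alpha/\big(2\gamma(1-2\gamma)\big)\le1/2$. With probability $1-\varepsilon$, an image has a uniform hub as its only view. Otherwise it consists of a uniform leaf and a uniform hub, and each view is independently that hub with probability $2\gamma$ and that leaf otherwise. The leaves have total mass $\alpha/(2\gamma)$. Each ordered leaf–hub pair has probability $\gamma$ times the mass of its leaf.

Give the hubs different labels, and label the leaves arbitrarily. The leakage is exactly $\alpha$, and $p_{\min}\ge1/4$. The right side of (4) equals
$$\gamma\sum_{\text{leaves }i}P(i)\,\big(u(i)-u(\text{hub of the class of }i)\big)^2 ,$$
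which is at least the left side. Thus Assumption 1 holds for all $2^M$ labelings.

For a fixed $f$, affine probes produce at most $(M+1)^{d+1}$ label patterns on the leaves, by the Sauer–Shelah lemma. By Hoeffding's inequality, each pattern is within Hamming distance $M/4$ of at most $2^Me^{-M/8}$ labelings. Choose $M$ with $(M+1)^{d+1}e^{-M/8}<1$. Then, for some labeling, every probe errs on at least a quarter of the leaves. Its error is at least $\alpha/(8\gamma)$. ∎
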